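# On the Price of Full Independence in Invariant Representation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Invariant representation learning seeks a representation that predicts a target while being independent of a semantic attribute. Spectral methods solve a relaxation of this problem in closed form, and their claim to near-optimality rests on approximate normality. This leaves two questions: 1) *How much of the spectral utility survives under true independence?* and 2) *Which encoders retain it?* We answer both for log-concave data in any dimension, with a $k$-dimensional linear attribute and a target whose regression on the data is linear. An exactly independent representation retains a fraction $r/(r+Ck)$ of the spectral utility, where $r$ is the effective rank of the target and $C$ is universal. Against the linear spectral value this is optimal, up to $C$, for all integers $r$ and $k$. One representation achieves it for all targets at once. We also determine the worst-case ratio along the whole trade-off curve, up to universal constants. The main new estimate says that conditioning an isotropic log-concave law on *any* $k$-dimensional projection moves it by $O(\sqrt k)$ in mean-square Wasserstein distance, whatever the ambient dimension.

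## 1 Introduction

Fairness, privacy and concept erasure all ask for a representation $Z$ of data $X$ that is useful for a target $Y$ and uninformative about an attribute $S$. Sadeghi, Dehdashtian and Boddeti (2022) ask for the exact trade-off between these goals and for the encoders that achieve it. They obtain a closed form by testing only linear functions of $Z$ against functions of $S$. Their constraint therefore enforces $\mathbb E[Z|S]=\mathbb E Z$. To pass from this to independence, they assume that low-dimensional projections are approximately normal.

The theorems behind that assumption concern *most* projections. An attribute and an optimized encoder are specific projections, and may be the exceptional ones. We therefore compare the spectral value directly with the unrelaxed problem.

**Definition 1.** An *encoder* produces $Z$ from $X$ and independent randomness. Let $\rho(Z,S)$ be the maximal correlation between functions of $Z$ and functions of $S$. The *utility* and the *exact trade-off* are
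$$\mathcal U(Z):=\mathbb E\big|\mathbb E[Y|Z]-\mathbb EY\big|^2,\qquad U(\epsilon):=\sup\{\mathcal U(Z):\rho^2(Z,S)\le\epsilon\},\quad 0\le\epsilon\le1 .$$

Thus $\mathcal U$ is the reduction in Bayes mean squared error, and $\epsilon=0$ means $Z\perp\!\!\!\perp S$. We replace normality by log-concavity. This class includes Gaussian, exponential and logistic laws and uniform laws on convex bodies, and is closed under products, linear images and convex truncation.

**Summary of Contributions:** i) We erase a $k$-dimensional continuous attribute exactly, at total squared cost $O(k)$ (Theorem 2). ii) We show that exact independence retains a fraction $r/(r+Ck)$ of the spectral utility, that this is sharp, and that one encoder serves every target (Theorem 4). In particular, the spectral value is asymptotically exact as $r/k\to\infty$. iii) We extend the comparison to every leakage level (Corollary 4.1). iv) For scalar targets, we show that the kernel spectral value at $\epsilon=0$ is correct within a universal factor for every $k$ (Theorem 5).

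## 2 Related Work

### 2.1 Trade-Offs in Invariant Representation Learning

**Relaxed Independence:** Sadeghi et al. (2019) and Belrose et al. (2023) give closed forms against linear adversaries, and Sadeghi et al. (2022) allow arbitrary functions of $S$. Zhao et al. (2022) bound the feasible region. These results limit the utility of an independent representation from above. In contrast, we bound it from below. Akbari et al. (2026) study the cost of nonlinear erasure empirically.

**Exact Independence:** When $S$ is available to the encoder, the optimum is a Wasserstein barycenter of the conditional laws (Chzhen et al., 2020; Le Gouic et al., 2020; Xu and Strohmer, 2023). That description does not say how large the optimum is. Simai et al. (2026) study encoders for which $Z$ is independent of $S$ and $(Z,S)$ determines $X$. Our deterministic encoders have this property together with a quantitative utility guarantee.

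### 2.2 Approximate Normality

Diaconis and Freedman (1984), Hall and Li (1993), and Arnese and Lacker (2026) establish approximate normality, linearity or independence for typical marginals. Our estimates hold for every marginal.

### 2.3 Log-Concave Measures

We use the recent Kannan–Lovász–Simonovits (KLS) theorem (Bizeul et al., 2026; Song and Zhang, 2026; Balasubramanian and Kasiviswanathan, 2026; Milman, 2026). Several techniques also come from earlier work.

- Theorem 2 uses the stochastic localization of Eldan (2013), restricted to the attribute. Its Bochner argument is modeled on Ball et al. (2003) and Klartag (2023). Klartag and Lehec (2026) also track a log-determinant through third moments.
- Inequality (7) is the tensor estimate from the proof of the logarithmic Brunn–Minkowski inequality (OpenAI, 2026, Lemma 6.1). We reprove it, together with the accompanying density argument, because we need both without symmetry.
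- Lemma 9 adapts an argument of Eldan and Klartag (2011).
- The entropy identity in Appendix E is the one used by Rioul (2017).

Lemma 7 gives in every direction a bound previously known on average over directions (Eldan and Klartag, 2008; Eskenazis et al., 2026).

## 3 Problem Setting

### 3.1 Notation

The letters $c,C$ denote positive universal constants. We write $h$ for differential entropy, $W_2$ for the quadratic Wasserstein distance, $\|\cdot\|_F$ for the Frobenius norm, and $A:B=\operatorname{Tr}(A^TB)$. A random vector is *isotropic* if it has mean zero and identity covariance. It is *log-concave* if it has a density $e^{-V}$ with $V$ convex, possibly infinite.

### 3.2 Problem Setup

**Assumption 1.** The data $X\in\mathbb R^d$ is log-concave. The attribute $S$ is a linear function of $X$ of rank $k$, where $1\le k<d$. The target $Y$ is square integrable, and $\mathbb E[Y|X]$ is affine in $X$.

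After an affine change of coordinates, $X=(R,S)\in\mathbb R^n\times\mathbb R^k$ is isotropic and
$$\mathbb E[Y|X]-\mathbb EY=A_0R+A_1S .$$
Here $R$ is the output of linear erasure. Let $\tau_1\ge\dots\ge\tau_n$ be the eigenvalues of $A_0^TA_0$, and put $\tau_{n+1}=0$. We assume $A_0\neq0$ and define the *effective rank*
$$r:=(\tau_1+\dots+\tau_n)/\tau_1 .$$

## 4 Relaxations of the Dependence Measure

**Definition 2.** Maximize $\|\operatorname{Cov}(Y,Z)\|_F^2$ over encoders with isotropic output of any finite dimension. Call the value

- $U_{\rm ker}(\epsilon)$ under the constraint $\operatorname{Cov}(\mathbb E[Z|S])\preceq\epsilon I$, and
- $U_{\rm lin}(\epsilon)$ under the constraint $\operatorname{Cov}(Z,S)\operatorname{Cov}(S,Z)\preceq\epsilon I$.

At $\epsilon=0$, these are the unregularized problems of Sadeghi et al. (2022) over all encoders, with a linear kernel on $Y$ and a universal or linear kernel on $S$, respectively. For $\epsilon>0$ we use operator norms to match $\rho$, the unregularized form of the kernel canonical correlation that they use for evaluation.

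**Lemma 1.** We have
$$U(\epsilon)\le U_{\rm ker}(\epsilon)\le U_{\rm lin}(\epsilon)\le\Big(1+\min\{1,\sqrt{k/r}\}\Big)\Big(\sum_j\tau_j+\epsilon\|A_1\|_F^2\Big).$$
Moreover, $U_{\rm lin}(0)=\sum_j\tau_j$ and $U_{\rm ker}(0)=\mathbb E\big|\mathbb E[Y|X]-\mathbb E[Y|S]\big|^2$.

*Proof.* Whiten $\mathbb E[Y|Z]$ and apply Bessel's inequality. See Appendix A. ∎

For Gaussian data, $Z=R$ attains $U_{\rm lin}(0)$. In general $R$ is only uncorrelated with $S$.

## 5 Exact Versus Spectral Trade-Off

We first give two quantitative substitutes for the fact that uncorrelated jointly Gaussian vectors are independent. Let $\kappa$ be the supremum of the Poincaré constants of isotropic log-concave laws. It is finite by the KLS theorem.

**Theorem 2.** Let $(R,S)\in\mathbb R^n\times\mathbb R^k$ be isotropic and log-concave. Then
$$\mathbb E\,W_2^2(P_{R|S},P_R)\le 50\kappa k. \tag{1}$$
Consequently, there is a deterministic $Z=f(R,S)$, independent of $S$ and distributed as $R$, with $\mathbb E|R-Z|^2\le50\kappa k$. The pair $(Z,S)$ determines $R$ almost surely.

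*Proof.* We reveal $S$ through Gaussian noise. One matrix controls the motion of both the posterior covariance and the whitened posterior, and each total is $O(k)$. See Appendix B for the complete proof. ∎

**Remark 1.** This encoder does not depend on the target. If $\mathbb E[Y|X]=F(X)$ is merely $L$-Lipschitz, then $F(Z,0)$ has excess mean squared error at most $(50\kappa+1)kL^2$. Also, $Z$ is independent of every attribute generated from $S$ and independent noise, including categorical ones.

The additive bound says nothing about targets with $r\ll k$. For those we use entropy.

**Theorem 3.** Under the hypotheses of Theorem 2,
$$h(R|S)\ge-\frac n2\log\Big(1+\frac kn\Big)-Cn. \tag{2}$$

*Proof.* A bound on directional derivatives gives a differential inequality for the overlap of the density with its translates. A comparison argument then shows that typical sections are large. See Appendices C and D. ∎

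Our main result combines the two estimates.

**Theorem 4.** There is a universal $C$ such that the following hold under Assumption 1.

(a) There is a deterministic encoder with $Z\perp\!\!\!\perp S$, such that $(Z,S)$ determines $X$ almost surely and
$$\mathcal U(Z)\ \ge\ \sum_{m=1}^n(\tau_m-\tau_{m+1})\frac{m^2}{m+Ck}\ \ge\ \frac r{r+Ck}\,U_{\rm lin}(0). \tag{3}$$

(b) One randomized encoder with $Z\perp\!\!\!\perp S$, depending only on the law of $(X,S)$, satisfies (3) for all targets simultaneously.

(c) For all integers $r,k\ge1$, there is an instance with $U(0)\le\frac r{r+k/2}U_{\rm lin}(0)$.

*Proof.* The encoder applies successive conditional quantile transforms to the $k$ leading target directions, and Theorem 2 to the rest. Convex separation gives (b). See Appendix E for (a) and (b), and Section 6 for (c). ∎

**Corollary 4.1.** *Entire Trade-Off:* With $q=r/(r+Ck)$, for all $0\le\epsilon\le1$,
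$$\frac{q+\epsilon(1-q)}{1+\min\{1,\sqrt{k/r}\}}\ \le\ \frac{U(\epsilon)}{U_{\rm lin}(\epsilon)}\ \le\ \frac{U(\epsilon)}{U_{\rm ker}(\epsilon)}\ \le\ 1 .$$
For given integers $r,k$, the infimum of $U(\epsilon)/U_{\rm lin}(\epsilon)$ over instances is within universal factors of $\frac r{r+k}+\epsilon$.

When $r/k\to\infty$, both spectral curves become exact, uniformly in $\epsilon$, in $d$ and in the distribution. When $r=1$, linear erasure can overstate the attainable utility by a factor of order $k$. The kernel relaxation corrects this.

**Theorem 5.** Under Assumption 1, suppose that $Y$ is scalar or that $\mathbb E[Y|S]$ is affine in $S$. Then $U(0)\ge c\,U_{\rm ker}(0)$.

*Proof.* For conditionally centered vectors, the slicing theorem removes the logarithm from (2). Steiner symmetrization reduces scalar targets to this case. See Appendix F. ∎

## 6 Examples

**Gap from the Linear Value:** Let $S_1,\dots,S_k$ be independent with density $e^{-|s|}/2$. Partition their indices into sets $I_1,\dots,I_r$, possibly empty, whose sizes $k_j$ differ by at most one. With independent standard exponentials $E_j$, put
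$$X_j=\sum_{i\in I_j}|S_i|+E_j,\qquad Y_j=X_j/\sqrt{k_j+1}.$$
The data $(X_1,\dots,X_r,S)$ has density $2^{-k}e^{-\sum_j x_j}$ on the convex set $\{x_j\ge\sum_{i\in I_j}|s_i|\text{ for all }j\}$. The $Y_j$ are independent, have unit variance, and are uncorrelated with $S$. Hence the effective rank is $r$ and $U_{\rm lin}(\epsilon)=r$. Taking $Z=(E_1,\dots,E_r)$ shows that
$$U(0)=U_{\rm ker}(0)=\sum_j\frac1{k_j+1}\le\frac{r^2}{r+k/2}.$$
For the inequality, use $k_j\ge k/(2r)$ if $k\ge r$. If $k<r$, the sum equals $r-k/2$. This proves Theorem 4(c).

Splitting $Y$ into $Y-\mathbb E[Y|S]$ and $\mathbb E[Y|S]$ also gives $U(\epsilon)\le2U_{\rm ker}(0)+2\epsilon r$. This proves sharpness in Corollary 4.1.

**Gap from the Kernel Value:** Let $r\ge k$ and $Y=R\in\mathbb R^r$. Take independent pairs $(R_j,S_j)$, $j\le k$, uniform on a disc of radius 2. Let the other $R_j$ be independent standard Gaussians.

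For $Z\perp\!\!\!\perp S$ and $j\le k$, put $g=\mathbb E[R_j|Z]$. Then
$$\operatorname{Var}g=\mathbb E\operatorname{Cov}(g,R_j|S)\le\sqrt{\operatorname{Var}g}\ \,\mathbb E\sqrt{\operatorname{Var}(R_j|S)} .$$
The last expectation is a constant below one. Thus $U(0)\le r-ck$, while $U_{\rm ker}(0)=r$. So the order $k$ in (1) and the relative error $k/r$ are necessary even when mean independence holds exactly.

## 7 Conclusion

For log-concave data, we i) bounded the cost of exact erasure by the dimension of the attribute, ii) determined the worst-case ratio of exact to linear spectral utility, and iii) constructed encoders with the corresponding guarantee. No normality is needed.

The results concern population quantities and encoders that observe $S$, and the constants are not optimized. One comparison remains unresolved. For vector targets with $r\ll k$ and nonlinear $\mathbb E[Y|S]$, we do not know whether $U(0)\ge c\,U_{\rm ker}(0)$.

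## Appendix A: Cited Results and Proof of Lemma 1

Call a density $e^{-V}$ *regular* if $V$ is smooth on $\mathbb R^d$ and $\nabla^2V$ lies between two positive multiples of $I$. Besides the theorems of Prékopa, Brunn–Minkowski and Brenier, we use the following.

**(F1)** An isotropic log-concave law satisfies $\operatorname{Var}\phi\le\kappa\,\mathbb E|\nabla\phi|^2$, and $\kappa\le161$ (Milman, 2026).

**(F2)** An isotropic log-concave density on $\mathbb R^m$ is bounded by $C^m$ (Klartag and Lehec, 2025).

**(F3)** Under a log-concave density $e^{-V}$ on $\mathbb R^d$, $\operatorname{Var}V\le d$ (Fradelizi et al., 2016).

**(F4)** A convex body $\mathcal C\subset\mathbb R^n$ with $0$ in its interior satisfies $|\mathcal C|\,|n\mathcal C^\circ|\ge c^n$ (Bourgain and Milman, 1987).

**(F5)** If $\xi\ge0$ has a log-concave survival function, then $\mathbb E\xi^{2n}\le\binom{2n}n(\mathbb E\xi^n)^2$ (Barlow et al., 1963).

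**(F6)** A centered regular law is the image of a probability density $e^{-\varphi}$ under $\nabla\varphi$, where $e^{-\varphi}$ is also regular (Cordero-Erausquin and Klartag, 2015; Milman, 2026, Section 2).

**(F7)** Every isotropic log-concave law is a weak limit of isotropic regular laws (Milman, 2026, Appendix B). Along such a sequence the densities converge almost everywhere under a common exponential envelope (Cule and Samworth, 2010). Hence joint and marginal entropies converge.

*Proof of Lemma 1.* Let $Z'$ be $\mathbb E[Y|Z]$, centered and whitened on its span. Then $\|\operatorname{Cov}(Y,Z')\|_F^2=\mathcal U(Z)$ and $\operatorname{Cov}(\mathbb E[Z'|S])\preceq\rho^2(Z,S)I$. This gives the first inequality. The second follows from $\operatorname{Cov}(Z,S)\operatorname{Cov}(S,Z)\preceq\operatorname{Cov}(\mathbb E[Z|S])$.

For the third, write $\operatorname{Cov}(Y,Z)=P_0+P_1$, where $P_0=A_0\operatorname{Cov}(R,Z)$ and $P_1=A_1\operatorname{Cov}(S,Z)$. Put $a=\sum_j\tau_j$ and $b=\epsilon\|A_1\|_F^2$. We have
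$$\|P_0\|_F^2\le a,\qquad\|P_0\|_{\rm op}^2\le a/r,\qquad\|P_1\|_F^2\le b,\qquad\operatorname{rank}P_1\le k .$$
Hence $P_0:P_1\le\min\{1,\sqrt{k/r}\}\sqrt{ab}$, which suffices.

At $\epsilon=0$ we have $P_1=0$, and $Z=R$ attains $a$. Under the kernel constraint, the coordinates of $Z$ are orthonormal and orthogonal to all functions of $S$. Bessel's inequality bounds the objective by the stated value. Whitening $\mathbb E[Y|X]-\mathbb E[Y|S]$ attains it. ∎

## Appendix B: Proof of Theorem 2

**Lemma 6.** Let $z$ be isotropic with regular density $e^{-V}$, and suppose $\nabla^2V\succeq P\succeq0$ for a constant matrix $P$. Put $\delta(b)=|b|^2-b^TPb$ and $T(b)=\mathbb E[\langle b,z\rangle zz^T]$. Then $\delta(b)\ge0$, and for smooth $\phi$ with $\phi,\nabla\phi\in L^2$,
$$\big|\mathbb E[\langle b,z\rangle\phi]-\mathbb E\,\partial_b\phi\big|\le\sqrt{\kappa\delta(b)}\,\|\nabla\phi\|_2,\qquad\|T(b)\|_F^2\le4\kappa\delta(b). \tag{4}$$

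*Proof.* Let $\Delta_V=\Delta-\nabla V\cdot\nabla$. Its image of $C_c^\infty$ is dense among centered $L^2$ functions (Cordero-Erausquin et al., 2004). Choose $f_j\in C_c^\infty$ with $-\Delta_Vf_j\to\langle b,z\rangle$. Integration by parts gives
$$\mathbb E\langle\nabla f_j,\nabla\phi\rangle\to\mathbb E[\langle b,z\rangle\phi],\qquad b_j:=\mathbb E\nabla f_j\to b .$$
By Bochner's identity, Jensen's inequality and (F1),
$$\mathbb E(\Delta_Vf_j)^2\ge\mathbb E\|\nabla^2f_j\|_F^2+b_j^TPb_j\ge\kappa^{-1}\mathbb E|\nabla f_j-b_j|^2+b_j^TPb_j .$$
Thus $\limsup\mathbb E|\nabla f_j-b|^2\le\kappa\delta(b)$, which proves the first bound. For the second, take $\phi=z^TT(b)z$. ∎

Assume for now that the law $\mu$ of $(R,S)$ is regular. For $t\geq0$ and $\theta\in\mathbb R^k$, let
$$d\mu_{t,\theta}\propto e^{\langle\theta,s\rangle-t|s|^2/2}\,d\mu .$$
Under this law, let $a$ and $\Gamma$ be the mean and covariance of $S$. Let $\Sigma$ be the covariance of the residual of the affine regression of $R$ on $S$. Define $\tilde R$ as $\Sigma^{-1/2}$ times that residual, and put $\tilde S=\Gamma^{-1/2}(S-a)$.

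Lemma 6 applies to $z=(\tilde R,\tilde S)$ with $P=\operatorname{diag}(0,t\Gamma)$. For $u\in\mathbb R^k$,
$$\langle u,S-a\rangle=\langle b_u,z\rangle,\qquad b_u=(0,\Gamma^{1/2}u),\qquad\delta(b_u)=u^T(\Gamma-t\Gamma^2)u .$$
In particular, $t\Gamma\preceq I$.

Let $\Theta_t=tS+B_t$, where $B$ is an independent Brownian motion. The posterior of $X$ given the observations up to time $t$ is $\mu_{t,\Theta_t}$.

**Step 1: Whitening is cheap.** Let $K_t$ be the posterior covariance of $X$. The filtering equation gives
$$dK_t=\sum_{i=1}^k\mathbb E_t\big[(S_i-a_i)(X-\mathbb E_tX)^{\otimes2}\big]\,d\widehat B_i-\operatorname{Cov}_t(X,S)\operatorname{Cov}_t(S,X)\,dt ,$$
where $\widehat B$ is the innovation Brownian motion. By Itô's formula, $\log\det K_t$ has drift
$$-\operatorname{Tr}\Gamma_t-\tfrac12\sum_i\|T(b_{e_i})\|_F^2 .$$
Likewise, $\log\det\Gamma_t$ has drift at most $-\operatorname{Tr}\Gamma_t$. By (4), their difference $\log\det\Sigma_t$ has drift at least $-2\kappa\operatorname{Tr}(\Gamma_t-t\Gamma_t^2)$. All coefficients in these two scalar equations are bounded, by (4) and regularity, so we may take expectations.

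The function $g(t)=\mathbb E\operatorname{Tr}\Gamma_t$ satisfies $g'=-\mathbb E\operatorname{Tr}\Gamma_t^2$. Since $\Sigma_0=I$,
$$\mathbb E\log\det\Sigma_t\ge-2\kappa\int_0^t\big(g(s)+sg'(s)\big)\,ds=-2\kappa\,t g(t)\ge-2\kappa k .$$
Using $2-2\sqrt\lambda\le-\log\lambda$, we obtain
$$\mathbb E|R-\tilde R|^2=2n-2\,\mathbb E\operatorname{Tr}\Sigma_t^{1/2}\le2\kappa k. \tag{5}$$

**Step 2: The whitened posteriors are close.** Fix $t>0$, and let $\nu_\theta$ be the law of $\tilde R$ under $\mu_{t,\theta}$. Differentiate in $\theta$ along $u$, and write $T=T(b_u)$.

At a fixed data point, the derivative of $\tilde R$ has the form $v=v_0+M_1\tilde R+M_2\tilde S$. Differentiating the identities $\mathbb E\tilde R=0$, $\mathbb E\tilde RS^T=0$ and $\mathbb E\tilde R\tilde R^T=I$ gives
$$v_0=0,\qquad M_2=-T_{RS},\qquad M_1+M_1^T=-T_{RR}.$$
Also, $M_1=-\Sigma^{-1/2}\partial_u(\Sigma^{1/2})$. In an eigenbasis of $\Sigma$, its $(i,j)$ and $(j,i)$ entries therefore have the same sign. Hence $\|M_1\|_F\le\|T_{RR}\|_F$, and $\mathbb E|v|^2\le\|T\|_F^2\le4\kappa\delta(b_u)$.

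For $\phi\in C_c^\infty(\mathbb R^n)$, the function $\phi(\tilde R)$ has zero derivative along $b_u$. Thus (4) gives
$$\Big|\partial_u\!\int\phi\,d\nu_\theta\Big|=\Big|\mathbb E[\langle b_u,z\rangle\phi(\tilde R)]+\mathbb E\langle v,\nabla\phi(\tilde R)\rangle\Big|\le3\sqrt{\kappa\delta(b_u)}\,\|\nabla\phi\|_{L^2(\nu_\theta)} .$$
By duality, $\nu_\theta$ solves a continuity equation with velocity of $L^2$ norm at most $3\sqrt{\kappa\delta(b_u)}$. This bounds its $W_2$ speed (Ambrosio et al., 2008, Theorem 8.3.1).

Put $F(\theta)=\theta/t-a(\theta)$. Then $\nabla F=I/t-\Gamma\succeq\Gamma-t\Gamma^2$. Integrating along a segment gives
$$W_2^2(\nu_\theta,\nu_{\theta'})\le9\kappa\,\langle\theta-\theta',F(\theta)-F(\theta')\rangle .$$
Now $F(\Theta_t)=\mathbb E[B_t/t\,|\,\Theta_t]$ is centered, and $\mathbb E\langle\Theta_t,F(\Theta_t)\rangle=k$. For an independent copy $\Theta_t'$, it follows that
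$$\mathbb E\,W_2^2(\nu_{\Theta_t},\nu_{\Theta_t'})\le18\kappa k. \tag{6}$$

**Step 3: Removing the noise.** By (5), (6) and the triangle inequality, two independent copies of $P_{R|\Theta_t}$ have mean squared distance at most $(2\sqrt2+\sqrt{18})^2\kappa k=50\kappa k$. Convexity of $W_2^2$ lets us replace one copy by its mean $P_R$.

So there is a coupling with $Z_t\sim P_R$ independent of $\Theta_t/t$ and $\mathbb E|R-Z_t|^2\le50\kappa k$. The triples $(R,\Theta_t/t,Z_t)$ are tight as $t\to\infty$, and $\Theta_t/t\to S$. Independence and the cost bound pass to a weak limit. This proves (1) for regular laws. The same compactness argument and (F7) prove it in general.

Finally, let $f(\cdot,s)$ be the Brenier map from $P_{R|S=s}$ to $P_R$. These maps can be chosen jointly measurably (Villani, 2009, Corollary 5.22). They are almost everywhere invertible because both laws have densities. ∎

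## Appendix C: A Bound on Directional Derivatives

**Lemma 7.** Let $e^{-V}$ be a probability density on $\mathbb R^d$ with covariance $K$, where $V$ is finite and convex. For every vector $v$,
$$\mathbb E|\partial_vV|\le2\sqrt{d+1}\;|K^{-1/2}v| .$$

*Proof.* In Steps 1–3, the density is isotropic and regular, and $H=\nabla^2V$. Repeated indices are summed.

**Step 1: Moment coordinates.** Take $\varphi$ from (F6), and set $M(x)=\nabla^2\varphi((\nabla\varphi)^{-1}x)$. Write $M^{ab}$ for the entries of $M^{-1}$. The operators $D_a=M_{ab}\partial_b$ are the partial derivatives in the source coordinates. Therefore they commute, $N_{abc}=D_aM_{bc}$ is symmetric, and the adjoint of $D_a$ is $x_a-D_a$. Define
$$L=(D_a-x_a)\partial_a=(\partial_a-\partial_aV)D_a .$$
Differentiating $\log\det M=V-\varphi$ twice in the source coordinates gives
$$MHM=LM+M-P,\qquad P_{ij}=M^{ac}M^{bd}N_{iab}N_{jcd}.$$

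For $u\in C_c^\infty$, put
$$B=\nabla^2u,\qquad Q=MBM,\qquad w=M\nabla(L+1)u,\qquad g=L(L+1)u .$$
Expanding shows that $w_a=(D_c-x_c)(BM)_{ca}$. Hence, for smooth $F$,
$$\mathbb E[gF]=-\mathbb E\langle w,\nabla F\rangle=\mathbb E[Q:\nabla^2F].$$

These functions $g$ are dense in the orthogonal complement of the affine functions. Indeed, $L$ is a weighted Laplacian for the complete metric $M^{-1}$. Its powers are thus essentially self-adjoint on $C_c^\infty$ (Chernoff, 1973). A function orthogonal to every $g$ therefore lies in $\ker L\oplus\ker(L+1)$. Approximate it in graph norm by functions $u\in C_c^\infty$. The identity $\mathbb E[gu]=\mathbb E\operatorname{Tr}[(MB)^2]$ then shows that its Hessian vanishes.

**Step 2: The tensor estimate (OpenAI, 2026).** We verify that
$$\mathbb Eg^2\ge\mathbb E[w^THw]+\mathbb E\operatorname{Tr}(QM^{-1}QH). \tag{7}$$
The contractions below are invariant under linear changes of coordinates. We evaluate them at each point in a frame where $M=I$ and $B=\operatorname{diag}(\beta_a)$. With $u_{abc}=\partial_a\partial_b\partial_cu$, set
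$$p_0=\sum\beta_a^2,\quad p_1=\sum u_{abc}^2,\quad p_2=\sum\beta_au_{abc}N_{abc},\quad p_3=\sum(\beta_a^2+\beta_a\beta_b)N_{abc}^2 .$$

The matrix $G_{ab}=D_aw_b=D_aD_b(L+1)u$ is symmetric. Since $g$ is the weighted divergence of $w$, Bochner's identity and completion of a square give
$$\mathbb Eg^2-\mathbb E[w^THw]=\mathbb E\operatorname{Tr}[(M^{-1}G)^2]\ge-2\,\mathbb E[B:G]-\mathbb Ep_0 .$$
We have $G_{ab}=(D_c-x_c)D_a(BM)_{cb}-Q_{ab}$. Integration by parts yields
$$-\mathbb E[B:G]=\mathbb E\big[D_cB_{ab}\,D_a(BM)_{cb}\big]+\mathbb Ep_0=\mathbb E[p_0+p_1+p_2].$$
On the other hand,
$$\mathbb E\operatorname{Tr}(QM^{-1}QH)=\mathbb E\big[-\partial_a(BMB)_{ij}N_{aij}+(BMB):(M-P)\big]=\mathbb E[p_0-2p_2-p_3].$$

So the difference of the two sides of (7) is at least $\mathbb E[2p_1+4p_2+p_3]$. Put $\bar\beta=(\beta_a+\beta_b+\beta_c)/3$. The average of $\beta_a^2+\beta_a\beta_b$ over permutations of $a,b,c$ is
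$$\tfrac16(\beta_a^2+\beta_b^2+\beta_c^2)+\tfrac32\bar\beta^2\ge2\bar\beta^2 .$$
Hence $2p_1+4p_2+p_3\ge2\sum(u_{abc}+\bar\beta N_{abc})^2\ge0$.

**Step 3: Splitting the potential.** Let $F$ be smooth with $-H\preceq\nabla^2F\preceq H$. For real $t$, we have $\pm2tQ\preceq QM^{-1}Q+t^2M$. Therefore
$$2t\,Q:\nabla^2F\le\operatorname{Tr}(QM^{-1}QH)+t^2\operatorname{Tr}(MH).$$
Also, $\mathbb E\operatorname{Tr}(MH)=\mathbb E\langle x,\nabla V\rangle=d$.

For a unit vector $v$, put $J=\mathbb E[v^THv]=\mathbb E(\partial_vV)^2$. Then
$$2\mathbb E[g\,\partial_vV]=-2\mathbb E[w^THv]\le\mathbb E[w^THw]+J .$$
Combining these bounds with (7) gives
$$2\mathbb E[g(\partial_vV+tF)]-\mathbb Eg^2\le J+t^2d .$$

Let $\Pi$ be the projection onto the orthogonal complement of the affine functions. Taking the supremum over $g$ gives $\|\Pi(\partial_vV+tF)\|_2^2\le J+t^2d$. The function $\Pi\partial_vV=\partial_vV-\langle v,x\rangle$ has squared norm $J-1$. Hence
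$$2t\big(\mathbb E\,\partial_vF-\mathbb E[\langle v,x\rangle F]\big)\le1+t^2d .$$
Optimizing over $t$ and $v$ gives $|\mathbb E\nabla F|\le\sqrt d+\operatorname{sd}(F)$, where sd denotes standard deviation. By affine invariance, every regular law satisfies
$$\operatorname{sd}\big(\langle\mathbb E\nabla F,x\rangle\big)\le\sqrt d+\operatorname{sd}(F). \tag{8}$$

**Step 4: Lifting.** Return to the density in the statement. Write $V=\sup_i\ell_i$ for a sequence of affine functions. For integers $m$, put
$$V_m=\tfrac1m\log\sum_{i\le m}e^{m\ell_i},\qquad\pi_i=e^{m(\ell_i-V_m)} .$$
For large $m$, $e^{-V_m}$ is integrable. By dominated convergence, its normalization converges to $e^{-V}$ in $L^1$, and its covariance $K_m$ converges to $K$.

On $\mathbb R^{d+1}$, consider the potential and test function
$$\widetilde V(x,y)=y+\sum_{i\le m}e^{m(\ell_i(x)-y)},\qquad F=\sum_{i\le m}\sigma_ie^{m(\ell_i(x)-y)},\qquad\sigma_i=\operatorname{sign}\partial_v\ell_i .$$
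Inequality (8) holds for this pair in dimension $d+1$. To see this, replace each exponential by $\chi_j(t)=j\log(1+e^t/j)$, and add $|(x,y)|^2/j$ to $\widetilde V$. The resulting law is regular and the Hessian condition holds. Since $0\le\chi_j'\le\chi_j\uparrow\exp$, dominated convergence applies as $j\to\infty$. A majorant is a polynomial times $\exp\big(-y-\frac12\sum_i\chi_3(m(\ell_i-y))\big)$.

Under the normalized density $e^{-\widetilde V}$, the variable $x$ has density proportional to $e^{-V_m}$. The variable $\gamma=e^{m(V_m(x)-y)}$ is independent of $x$ and has the Gamma law of shape $1/m$. Therefore, using (F3),
$$\operatorname{Var}F\le\mathbb E\gamma^2=o(1),\qquad\operatorname{Var}y=\operatorname{Var}V_m+m^{-2}\operatorname{Var}\log\gamma\le d+1+o(1).$$
Moreover,
$$(b,b_0):=\mathbb E\nabla F=\mathbb E\sum_i\sigma_i\pi_i\,(\nabla\ell_i,-1)$$
satisfies $|b_0|\le1$ and $\langle b,v\rangle\ge\mathbb E|\partial_vV_m|$.

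Now (8) gives $|K_m^{1/2}b|\le2\sqrt{d+1}+o(1)$. Hence
$$\mathbb E|\partial_vV_m|\le\big(2\sqrt{d+1}+o(1)\big)|K_m^{-1/2}v| .$$
The lemma follows because $f\mapsto\int|\partial_vf|$ is lower semicontinuous in $L^1$. ∎

## Appendix D: Proof of Theorem 3

By (F7), we may assume that the density $f=e^{-V}$ of $(R,S)$ is regular. Let $d=n+k$, let $\Lambda(\theta)=\log\mathbb Ee^{\langle\theta,X\rangle}$, and let $\Lambda^*$ be its Legendre transform. Define the overlap
$$\omega(v)=\int\min\{f(x),f(x+v)\}\,dx .$$

**Lemma 8.** Put $\lambda=2+2\sqrt{(d+1)/n}$. If $\Lambda^*(a)\le n$, then $\omega(a/(2\lambda))\ge(4e)^{-n}$.

*Proof.* Assume $a\ne0$. Put $v=a/2$ and
$$V_t(x)=\max\{V(x+tv),V(x-tv)\},\qquad\Lambda_t(\theta)=\log\int e^{\langle\theta,x\rangle-V_t}\,dx,\qquad u(y,t)=\Lambda_t^*((1+y)v).$$
Each $V_t$ is finite and uniformly convex. For $t>0$, strict convexity shows that the two terms in the maximum agree only on a null set. Thus $u$ is finite and continuous, smooth in $y$, and differentiable in $t>0$.

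Let $\theta$ be the maximizer defining $u(y,t)$. Let $K$ be the covariance of the law proportional to $e^{\langle\theta,x\rangle-V_t}$. With expectation under this law,
$$u_y=\langle\theta,v\rangle,\qquad u_{yy}=v^TK^{-1}v,\qquad u_t=\mathbb E\,\partial_tV_t\le\mathbb E|\partial_vV_t| .$$
Applying Lemma 7 to this law gives
$$u_t\le2\sqrt{(d+1)u_{yy}}+|u_y|. \tag{9}$$

On the region $0\le t\le1/(2\lambda)$, $|y|<1-\lambda t$, compare $u$ with
$$\bar u=n-n\log(1-y-\lambda t)-n\log(1+y-\lambda t).$$
At $t=0$, convexity and $\Lambda^*(0)=0$ give $u\le n\le\bar u$. On the lateral boundary, $\bar u$ tends to infinity.

If $u-\bar u$ were positive somewhere, it would therefore attain its maximum at a point with $t>0$. At that point $u_t\ge\bar u_t$, $u_y=\bar u_y$ and $u_{yy}\le\bar u_{yy}$. With $p=(1-y-\lambda t)^{-1}+(1+y-\lambda t)^{-1}$, we have
$$\bar u_t=\lambda np,\qquad|\bar u_y|\le np,\qquad\bar u_{yy}\le np^2 .$$
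Then (9) forces $\lambda\le1+2\sqrt{(d+1)/n}$, a contradiction.

So at $t=1/(2\lambda)$ we have $u(0,t)\le n\log(4e)$. Finally, $\log\omega(2tv)=\Lambda_t(0)\ge-u(0,t)$. ∎

**Lemma 9.** The set $\mathcal C=\{a\in\mathbb R^n:\Lambda^*(a,0)\le n\}$ has volume at least $c^n$.

*Proof.* Put $\Psi(a)=\Lambda^*(a,0)$. Its Hessian is $(K^{-1})_{RR}$, where $K$ is the covariance of the exponential tilt with mean $(a,0)$. By regularity, $\nabla\Psi$ is a diffeomorphism of $\mathbb R^n$. Also, $\nabla^2\Psi(0)=I$.

Move $a$ with velocity $\dot a$. Put $\xi=\nabla\Psi(a)$ and $b=K^{-1/2}(\dot a,0)$. With $T$ computed for the whitened tilt,
$$\dot K=K^{1/2}T(b)K^{1/2},\qquad|b|^2=\dot\xi^T\nabla^2\Psi^*(\xi)\,\dot\xi .$$
It follows that the derivative of $\log\det\nabla^2\Psi^*(\xi)$ is $\operatorname{Tr}(\Pi T(b))$. Here $\Pi$ is the orthogonal projection onto $K^{-1/2}(\mathbb R^n\times\{0\})$, which has rank $n$. By (4), this derivative has absolute value at most $2\sqrt{\kappa n}\,|b|$.

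Suppose $\Psi^*(2\xi)\le n$, and put $\psi(t)=\Psi^*(t\xi)$. Then $\psi(0)=\psi'(0)=0$ and $\psi'(1)\le n$, so $\int_0^1\sqrt{\psi''}\le\sqrt n$. Hence
$$\det\nabla^2\Psi^*(\xi)\ge e^{-2\sqrt\kappa\,n},\qquad\Psi(\nabla\Psi^*(\xi))=\psi'(1)-\psi(1)\le n .$$
Changing variables by $\nabla\Psi^*$ gives $|\mathcal C|\ge c^n|\{\Psi^*\le n\}|$.

Finally, $n\mathcal C^\circ\subset\{\Psi^*\le n\}$. Indeed, for $\xi\in n\mathcal C^\circ$, the function $\langle\xi,a\rangle-\Psi(a)$ is at most $n$ on $\mathcal C$, and is nonpositive outside $\mathcal C$ by convexity. Now (F4) gives $|\mathcal C|^2\ge c^n$. ∎

*Proof of Theorem 3.* Adjoin a variable $E$ so that $(R,S,E)$ has density $e^{-y}\mathbf 1\{y\ge V(x,s)\}$. Given $(S,E)=(s,y)$, the vector $R$ is uniform on $\{x:V(x,s)\le y\}$. Call the volume of this set $J(s,y)$.

The measure $d\nu=e^{-y}\mathbf 1\{J>0\}\,ds\,dy$ is finite and log-concave, and $(S,E)$ has law $J\,d\nu$. Fubini's theorem and Lemmas 8 and 9 give
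$$\mathbb EJ=\int J^2d\nu=\int_{\mathbb R^n}\omega((v,0))\,dv\ge(4e)^{-n}(2\lambda)^{-n}|\mathcal C|\ge c^n(n/d)^{n/2}.$$

By Brunn–Minkowski, $J^{1/n}$ is concave on its support. Its survival function under $\nu$ is therefore log-concave. By (F5),
$$\mathbb E[J^{-1}]\,\mathbb EJ=\int d\nu\int J^2d\nu\le4^n\Big(\int J\,d\nu\Big)^2=4^n .$$
Consequently,
$$h(R|S)\ge h(R|S,E)=\mathbb E\log J\ge-\log\mathbb E[J^{-1}]\ge\log\mathbb EJ-n\log4 .$$
This is (2). ∎

## Appendix E: Proofs of Theorem 4 and Corollary 4.1

**Part (a).** Rotate $R$ so that $A_0^TA_0=\operatorname{diag}(\tau_j)$. If $Z\perp\!\!\!\perp S$, then
$$\mathcal U(Z)=\sum_j\tau_jv_j=\sum_m(\tau_m-\tau_{m+1})\sum_{j\le m}v_j,\qquad v_j:=\operatorname{Var}\mathbb E[R_j|Z]. \tag{10}$$

For $j\le\min\{n,k\}$, let $F_j$ be the conditional distribution function of $R_j$ given $(S,R_{<j})$. Put $Z_j=\Phi^{-1}(F_j(R_j))$, where $\Phi$ is the standard normal distribution function. These variables are independent standard Gaussians, jointly independent of $S$.

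Conditionally on $(S,R_{<j})$, we have $R_j=\psi(Z_j)$ for an increasing $C^1$ function $\psi$. For a standard Gaussian $G$, integration by parts, Jensen's inequality and change of variables give
$$\mathbb E[G\psi(G)]=\mathbb E\psi'(G)\ge e^{\mathbb E\log\psi'(G)}=e^{h(\psi(G))}/\sqrt{2\pi e}.$$
Average over the conditioning and apply Jensen's inequality again. If $Z$ contains $Z_j$, this yields
$$v_j\ge(\mathbb E R_jZ_j)^2\ge e^{2h(R_j|S,R_{<j})}/(2\pi e).$$
The chain rule and the arithmetic–geometric mean inequality now give
$$\sum_{j\le m}v_j\ge\frac m{2\pi e}\exp\Big(\frac2m\,h(R_{\le m}|S)\Big). \tag{11}$$
Apply Theorem 3 to the marginal $(R_{\le m},S)$. For $m\le\min\{n,k\}$, it shows that (11) is at least $c_1m^2/k$.

If $n>k$, apply Theorem 2 to $R_{>k}$ with the $2k$-dimensional attribute $(S,R_{\le k})$. Append its output to $(Z_1,\dots,Z_k)$. The resulting $Z$ is independent of $S$, and $(Z,S)$ determines $X$. Moreover, $\sum_{j>k}(1-v_j)\le100\kappa k$. With $C_1=1+100\kappa$, it follows that
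$$\sum_{j\le m}v_j\ge\max\{c_1k,\ m-C_1k\}\qquad(m>k).$$

Choose $C\ge\max\{2C_1,4C_1^2/c_1\}$, and put $b_m=m^2/(m+Ck)$. Then:

- for $m\le k$, we have $b_m\le c_1m^2/k$;
- for $k<m\le2C_1k$, we have $b_m\le c_1k$;
- for $m\ge2C_1k$, we have $b_m\le m-C_1k$.

Thus $\sum_{j\le m}v_j\ge b_m$ for every $m$, and (10) gives the first inequality in (3). The weights $(\tau_m-\tau_{m+1})/\tau_1$ form a probability distribution with mean $r$. Convexity of $m\mapsto b_m$ gives the second inequality.

**Part (b).** Let $\mathcal A$ be the set of matrices $\operatorname{Cov}(\mathbb E[R|Z])$ over encoders with $Z\perp\!\!\!\perp S$. It is bounded. It is convex, since one can choose between encoders at random and append the choice to $Z$.

Let $\mathcal B$ be the set of symmetric matrices $K$ with $\operatorname{Tr}(\Pi K)\ge b_m$ for every $m$ and every orthogonal projection $\Pi$ of rank $m$. This set is closed, convex, and stable under adding positive semidefinite matrices.

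If $\overline{\mathcal A}$ and $\mathcal B$ were disjoint, there would be a matrix $D\succeq0$ with
$$\sup_{K\in\mathcal A}D:K<\inf_{K\in\mathcal B}D:K .$$
Order an eigenbasis of $D$ by decreasing eigenvalue. In this basis let $K_0=\operatorname{diag}(b_j-b_{j-1})$. Its entries increase, so $K_0\in\mathcal B$. But part (a), with $A_0=D^{1/2}$, gives $K\in\mathcal A$ with $D:K\ge D:K_0$. This is a contradiction.

Doubling $C$ strictly decreases every $b_m$, so after this change $\mathcal A$ itself meets $\mathcal B$. By (10), the corresponding encoder satisfies (3) for every target. ∎

**Corollary 4.1.** Release $X$ with probability $\epsilon$ and the representation from (a) otherwise, together with the choice. The output $Z'$ satisfies $\operatorname{Var}\mathbb E[g(S)|Z']=\epsilon\operatorname{Var}g(S)$ for every square-integrable $g$. So $\rho^2(Z',S)\le\epsilon$, and
$$\mathcal U(Z')\ge\big(q+\epsilon(1-q)\big)\sum_j\tau_j+\epsilon\|A_1\|_F^2 .$$
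Lemma 1 gives the stated inequalities. The first example of Section 6 gives the matching upper bound on the infimum. ∎

## Appendix F: Proof of Theorem 5

Suppose that $(R',S)$ is log-concave, $R'\in\mathbb R^m$ is isotropic, and $\mathbb E[R'|S]=0$. Jensen's inequality applied to each conditional log-density gives $\log f(0|s)\ge-h(R'|S=s)$. By (F2) and Jensen's inequality again,
$$C^m\ge f_{R'}(0)=\mathbb Ef(0|S)\ge e^{-h(R'|S)}. \tag{12}$$

**Affine regression.** If $\mathbb E[Y|S]$ is affine, then $\mathbb E[A_0R|S]$ is affine, centered and uncorrelated with $S$. It therefore vanishes. In the coordinates of Appendix E, this means that $\mathbb E[R_j|S]=0$ whenever $\tau_j>0$.

Apply the quantile construction to all these coordinates. Inequalities (11) and (12) give $\sum_{j\le m}v_j\ge cm$ for $m\le\operatorname{rank}A_0$. By (10), $U(0)\ge c\,U_{\rm lin}(0)\ge c\,U_{\rm ker}(0)$.

**Scalar target.** Here $U_{\rm ker}(0)=\tau_1\mathbb E\operatorname{Var}(R_1|S)$. Replace each conditional density of $R_1$ by its symmetric decreasing rearrangement, and call the resulting pair $(R^*,S)$. This is Steiner symmetrization of the epigraph of the joint potential, so the pair is log-concave.

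Rearrangement preserves each conditional entropy. The Gaussian maximum entropy bound and (F2) in dimension one give
$$\operatorname{Var}(R^*|S=s)\ge\frac{e^{2h(R_1|S=s)}}{2\pi e}\ge c\operatorname{Var}(R_1|S=s).$$
Applying (12) to $R^*/\operatorname{sd}(R^*)$ now yields
$$e^{2h(R_1|S)}=e^{2h(R^*|S)}\ge c\operatorname{Var}R^*\ge c\,\mathbb E\operatorname{Var}(R_1|S).$$
Inequality (11) with $m=1$ completes the proof. ∎
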